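\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ce}{U_{\textsc{ce}}}
\newcommand{\mce}{U_{\textsc{mce}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}

\title{Cross-Entropy Policy Updates: Convergence without Uniqueness\\ and a Sharp Threshold on the Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An actor can be trained by treating the greedy action as a class label and descending the cross-entropy loss. Laroche and Tachet des Combes proved that a modified form of this update converges to optimality when the optimal policy is unique. They conjectured that neither the uniqueness nor the modification is needed. We settle both conjectures. The first is true: the modified update converges in $\cO(t^{-1})$ on every finite MDP, however ties are broken. The second is true exactly up to a threshold: with bounded learning rates, the unmodified update converges on every finite MDP of discount factor $\gamma$ if and only if $\gamma\le\frac12$. For each $\gamma>\frac12$, we construct an MDP on which it never earns more than an arbitrarily small fraction of the optimal return. This happens with an exact critic, a unique optimal policy, uniform updates of all states, and arbitrarily small learning rates.
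\end{abstract}

\section{INTRODUCTION}

The cross-entropy policy update was proposed by \citet{LT22} as a remedy for the slowness with which policy gradient reverses its earlier decisions. They observed that one such update can lower the value of the policy, and left its convergence as a conjecture. Their main theorem concerns a modified update, which never lowers the value. It states that this update reaches global optimality when every state receives an infinite total learning weight, provided that the optimal policy is unique. They conjectured that uniqueness can be dropped. To our knowledge, both questions have remained open.

We first remove the uniqueness assumption, at no cost in the convergence rate. The original proof needs a lower bound on the probability of the current greedy action, which is hard to obtain when several actions take turns. We track the normalizing constant of the softmax instead.

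We then turn to the unmodified update, which is the subject of our main result. The question is whether its occasional losses of value must die out. We prove that they do when $\gamma\le\frac12$, and for every $\gamma$ on acyclic MDPs. For each $\gamma>\frac12$, we build an MDP in which they sustain each other forever: a small group of states learns the optimal action, forgets it when the next group learns it, and so on around a ring. Reducing the learning rate does not help.

The paper makes the following contributions:
\begin{itemize}
\item We prove convergence of the modified update, with its rate, on all finite MDPs.
\item We prove convergence and rates for the unmodified update when $\gamma\le\frac12$ or the MDP is acyclic.
\item We disprove its convergence for every $\gamma>\frac12$.
\end{itemize}
All proofs are in Appendix~\ref{app:theory}.

\section{CROSS-ENTROPY POLICY UPDATES}
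\label{sec:updates}

We consider a finite MDP with states $\cS$, actions $\cA$, $K=|\cA|\ge2$, and discount factor $0\le\gamma<1$. A policy $\pi$ has values $v_\pi$ and $q_\pi$, and its return $\cJ(\pi)$ is the mean of $v_\pi$ under the initial state distribution. The optimal values are $v_\star$ and $q_\star$. The \emph{gap} of an action is $\Delta(s,a)=v_\star(s)-q_\star(s,a)$. Let $\cS_+$ be the set of states that have an action with positive gap. We assume $\cS_+\neq\emptyset$, since otherwise every policy is optimal.

The actor is a tabular softmax, $\pi_t(a|s)\propto\exp\theta_t(s,a)$, with exact values $v_t$ and $q_t$. At time $t$, each state \emph{selects} an action $a_t(s)\in\arg\max_a q_t(s,a)$. Ties may be broken in any way, and differently at each step. The state is then updated with \emph{weight} $\alpha_t(s)=\eta_td_t(s)$, where $\eta_t\ge0$ is a learning rate and $d_t$ is an arbitrary state distribution. We write
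\[
\Sigma_t(s)=\sum_{k<t}\alpha_k(s),\qquad \Sigma_t=\min_{s\in\cS_+}\Sigma_t(s).
\]

\subsection{Cross-entropy update: $\ce$}
This update is a gradient step on $\log\pi(a_t(s)|s)$:
\begin{equation}\label{eq:ce}
\theta_{t+1}(s,a)=\theta_t(s,a)+\alpha_t(s)\big(\mathbf 1_{a=a_t(s)}-\pi_t(a|s)\big).
\end{equation}
If the selected action is very unlikely, most of the mass taken from the dominant action can go to other actions. This is how the value may decrease.

\subsection{Modified cross-entropy update: $\mce$}
This update lowers all unselected logits by the same amount:
\begin{equation}\label{eq:mce}
\theta_{t+1}(s,a)=\theta_t(s,a)+\alpha_t(s)\big(1-\pi_t(a_t(s)|s)\big)\Big(\mathbf 1_{a=a_t(s)}-\frac{\mathbf 1_{a\ne a_t(s)}}{K-1}\Big).
\end{equation}
The new policy is a mixture of the old one and the greedy one, as in conservative policy iteration \citep{KL02}. Its value therefore cannot decrease \citep[Proposition~2]{LT22}.

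\subsection{Related updates and counterexamples}
The cross-entropy loss is the zero-temperature forward KL objective. \citet{Chan22} show that reducing a forward KL need not improve the policy. Like Proposition~1 of \citet{LT22}, this concerns a single improvement step and does not decide convergence. \citet{Li25} prove convergence with several optimal policies for a different family, which rescales the policy by a function of the advantage. \citet{MO26} obtain a rate of $\cO(t^{-1})$ for a monotone gated policy gradient under a unique optimal policy.

Cycles are known for asynchronous policy iteration \citep{WB93} and for Monte Carlo control with nonuniform updates \citep{Chen26,OV26}. Those examples rely on value estimates that lag behind the policy. Ours has exact values and allows synchronous updates. Its pattern of cyclic inhibition is borrowed from competition models \citep{ML75}. The contraction factor $\gamma/(1-\gamma)$ that we use for $\gamma<\frac12$ is a standard device, and the same range appears for Monte Carlo control in \citet{DF25}.

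\begin{table}[t]
\centering
\begin{tabular}{l|l|l|l}
Update & MDP & \citet{LT22} & This paper\\\hline\hline
$\mce$ & unique optimal policy & converges, $\cO(t^{-1})$ & same\\
$\mce$ & any & conjectured & converges, $\cO(t^{-1})$\\\hline
$\ce$ & $\gamma\le\frac12$, or acyclic & conjectured & converges, $\cO(t^{-1/K_\star})$\\
$\ce$ & $\gamma>\frac12$ & conjectured & counterexample
\end{tabular}
\caption{Convergence to optimality with constant positive weights. $K_\star$ is the largest number of optimal actions in a state of $\cS_+$.}
\label{tab:summary}
\end{table}

\section{THEORETICAL ANALYSIS}

Table~\ref{tab:summary} summarizes the results. Section~\ref{sec:conv} gives the convergence guarantees, Section~\ref{sec:rates} their rates, and Section~\ref{sec:beacon} the counterexample.

\subsection{Convergence and global optimality}
\label{sec:conv}

\begin{theorem}[\textbf{Optimality of $\mce$ without uniqueness}]\label{thm:mce}
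For every finite MDP, every $\theta_0$ and every tie-breaking, $\mce$ satisfies $v_t\to v_\star$ if and only if $\Sigma_t\to\infty$.
\end{theorem}

Since $v_t\to v_\star$ implies $q_t\to q_\star$, this extends Theorem~1 of \citet{LT22} to all finite MDPs.

We call an MDP \emph{acyclic} if no trajectory can visit a state twice, except for absorbing terminal states with zero reward.

\begin{theorem}[\textbf{Optimality of $\ce$}]\label{thm:ce}
Assume one of the following:
\begin{itemize}
\item[(i)] $\gamma<\frac12$;
\item[(ii)] $\gamma=\frac12$ and the weights are bounded;
\item[(iii)] the MDP is acyclic.
\end{itemize}
Then, for every $\theta_0$ and every tie-breaking, $\ce$ satisfies $v_t\to v_\star$ if and only if $\Sigma_t\to\infty$.
\end{theorem}

Case (iii) includes the chain and cliff domains of \citet{LT22}.

\subsection{Asymptotic convergence rates}
\label{sec:rates}

Let $K_\star$ be the largest number of optimal actions in a state of $\cS_+$.

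\begin{theorem}[\textbf{Convergence rates}]\label{thm:rates}
Consider any run in which $v_t\to v_\star$.
\begin{itemize}
\item[(i)] Under $\mce$, $\|v_\star-v_t\|_\infty=\cO(\Sigma_t^{-1})$.
\item[(ii)] Under $\ce$ with bounded weights, $\|v_\star-v_t\|_\infty=\cO(\Sigma_t^{-1/K_\star})$.
\end{itemize}
\end{theorem}

As in Theorem~2 of \citet{LT22}, the constants depend on the MDP and on the run. With a unique optimal policy, $K_\star=1$ and the two rates agree.

\subsection{Unlearning what should be kept}
\label{sec:beacon}

For a finite time interval $I$, let $\alpha_I(s)=\sum_{t\in I}\alpha_t(s)$. We call the weights \emph{$\kappa$-balanced} if
\[
\alpha_t(s)\le\kappa\quad\text{and}\quad\alpha_I(s)\le\kappa\big(1+\alpha_I(s')\big)\qquad\text{for all }t,I,s,s'.
\]
This covers a uniform $d_t$ with any learning rates $\eta_t\le\kappa$, constant or decaying. It also covers cyclic sweeps through the states with a constant rate $\eta\le\kappa$.

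\begin{theorem}[\textbf{Failure of $\ce$}]\label{thm:fail}
Let $\frac12<\gamma<1$, $\kappa\ge10$ and $\epsilon>0$. There is a finite MDP with discount factor $\gamma$, rewards in $[0,1]$, a uniform initial state distribution and a unique optimal policy $\pi_\star$, on which $\ce$ satisfies
\[
\cJ(\pi_t)\le\epsilon\,\cJ(\pi_\star)=\frac{\epsilon}{1-\gamma}\qquad\text{for all }t\ge0.
\]
This holds for every tie-breaking, in each of the following cases:
\begin{itemize}
\item[(i)] $\theta_0$ lies in a fixed nonempty open set, and the weights are any $\kappa$-balanced sequence;
\item[(ii)] $\pi_0$ is uniform, $d_t$ is a fixed distribution $d$ with $\max d/\min d=10$, and $(\eta_t)$ is any sequence in $[0,\kappa]$.
\end{itemize}
\end{theorem}

Theorems~\ref{thm:ce} and~\ref{thm:fail} together give the threshold.

\begin{corollary}[\textbf{Sharp threshold}]
$\ce$ converges to optimality on every finite MDP of discount factor $\gamma$, from every $\theta_0$ and for all bounded weights with $\Sigma_t\to\infty$, if and only if $\gamma\le\frac12$. The threshold is unchanged if one restricts to unique optimal policies, uniform $d_t$ and any given constant learning rate $\eta>0$.
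\end{corollary}

\subsubsection{Beacon setting}
Let $H=1/(1-\gamma)$ and $V_h=1+\gamma+\dots+\gamma^{h-1}$. Since $\gamma>\frac12$, we have $\gamma H>1$, so there is a least $\ell\ge2$ with $\gamma V_\ell>1$. Fix $\lambda\in(0,1)$ such that
\begin{equation}\label{eq:lambda}
\gamma\lambda V_{\ell-1}<1<\gamma\lambda V_\ell .
\end{equation}
Let $m$ be a large integer and $n=m^5$. The states are the pairs $(i,h)\in\mathbb Z_n\times\{1,\dots,\ell\}$. Those with first coordinate $i$ form \emph{block} $i$. There are two kinds of actions in state $(i,h)$.
\begin{itemize}
\item The \emph{walk} $a_\star$ pays $1$. It leads to $(i,h+1)$ if $h<\ell$, and to a uniformly random state if $h=\ell$.
\item For $j\in\{1,\dots,n-2\}$ and $z\in\{0,\frac1m,\dots,1\}$, the \emph{jump} $(j,z)$ pays $\gamma H(1-z^2)/(2m)$. It leads to $(i+j,1)$ with probability $\lambda+z/m$, and to a uniformly random state otherwise. We say that it \emph{targets} block $i+j$.
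\end{itemize}
Block $i$ can thus target, or \emph{sees}, every block except $i-1$ and $i$. Jumps pay almost nothing, so always walking is the unique optimal policy and $v_\star=H$.

Informally, suppose that only block $i$ walks. Jumping to it is worth about $\gamma\lambda V_\ell>1$, while walking in another block is worth about $1$. So no block that sees block $i$ learns to walk. Block $i+1$ does not see it, and does learn. Then the last state of block $i$ prefers a jump to block $i+1$. That jump is very unlikely, so $\ce$ spreads the mass of the walk over all jumps, and the state loses its value. The loss travels up block $i$, and the situation repeats one block further.

This requires that no state ever learns the jump it is being taught, which is the role of $z$. The best $z$ follows the value of the target block. It changes so often that no jump becomes likely.

\paragraph{Disclaimer:} The MDP is very large, and we have not tried to reduce it. Theorem~\ref{thm:fail} rules out a general guarantee. It does not indicate how often $\ce$ fails in practice.

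\section{CONCLUSION}
The modified cross-entropy update needs no uniqueness assumption. With bounded weights, the modification can be dropped on all finite MDPs exactly when $\gamma\le\frac12$.

Our counterexample does not cover the on-policy choice of $d_t$, nor a uniform initial policy combined with an exactly uniform $d_t$. We leave these cases open, along with small action sets and estimated critics.

\appendix
\section{THEORY}\label{app:theory}

\subsection{Notations and preliminaries}

Let $\delta_\pi=v_\star-v_\pi\ge0$ and $\delta_t=\delta_{\pi_t}$. Norms are sup norms, and $P_{s,a}f$ is the mean of $f$ at the successor of $(s,a)$. The Bellman equations give $v_\star(s)-q_\pi(s,a)=\Delta(s,a)+\gamma P_{s,a}\delta_\pi$, hence
\begin{align}
\delta_\pi(s)&=\sum_a\pi(a|s)\big(\Delta(s,a)+\gamma P_{s,a}\delta_\pi\big),\label{eq:loss}\\
\|\delta_\pi\|&\le\frac1{1-\gamma}\max_s\sum_a\pi(a|s)\Delta(s,a).\label{eq:lossbound}
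\end{align}
Comparing the selected action with an optimal one gives
\begin{equation}\label{eq:greedy}
\Delta(s,a_t(s))+\gamma P_{s,a_t(s)}\delta_t\le\gamma\|\delta_t\|.
\end{equation}
An action is \emph{recurrent} in $s$ if it is selected there infinitely often. When a state is fixed, we drop it from the notation and write
\[
w_t(a)=e^{\theta_t(a)},\qquad u_t(a)=1/w_t(a),\qquad Z_t=\sum_aw_t(a).
\]
Adding a constant to all logits of a state does not affect the policies. Update~\eqref{eq:ce} preserves the sum of the logits.

The next lemma says that, under $\ce$, the reciprocals $u(a)$ of rarely selected actions all grow by about the same amount.

\begin{lemma}[\textbf{Reciprocals}]\label{lem:recip}
Run $\ce$ with weights at most $\kappa$, and fix a state and an interval $[t,t')$. Let $C=\sum_{t\le k<t'}\alpha_k/Z_k$ and $G(a)=\sum_{t\le k<t'}\alpha_k\mathbf 1_{a_k=a}$. Then, for every action $a$,
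\[
e^{-G(a)}\big(u_t(a)+C\big)\le u_{t'}(a)\le u_t(a)+e^\kappa C .
\]
\end{lemma}
\begin{proof}
Put $g=\alpha_k\mathbf 1_{a_k=a}$. We have $u_{k+1}(a)=e^{-g}u_k(a)e^{\alpha_k\pi_k(a)}$ and $u_k(a)\pi_k(a)=1/Z_k$. Since $1+y\le e^y\le1+e^\kappa y$ on $[0,\kappa]$,
\[
e^{-g}\big(u_k(a)+\alpha_k/Z_k\big)\le u_{k+1}(a)\le u_k(a)+e^\kappa\alpha_k/Z_k .
\]
Both bounds follow by induction on $k$.
\end{proof}

\subsection{Convergence, optimality, and rates proofs (Sections~\ref{sec:conv} and~\ref{sec:rates})}

\begin{lemma}[\textbf{Non-recurrent actions vanish}]\label{lem:vanish}
Suppose that $\Sigma_t(s)\to\infty$ and that $a$ is not recurrent in $s$. Then $\pi_t(a|s)=\cO(1/\Sigma_t(s))$ under $\mce$, and $\pi_t(a|s)\to0$ under $\ce$.
\end{lemma}
\begin{proof}
\underline{Proof for $\mce$:} Shift the logits at each step so that only the selected one moves. It increases by $\frac K{K-1}\alpha_t(1-\pi_t(a_t))$. Every $w_t(b)$ is then at least $c=\min_bw_0(b)$, and
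\[
Z_{t+1}-Z_t\ge\alpha_t\,\frac{w_t(a_t)\,(Z_t-w_t(a_t))}{Z_t}\ge\frac c2\,\alpha_t ,
\]
because $xy/(x+y)\ge c/2$ for $x,y\ge c$. Thus $Z_t\ge c\Sigma_t(s)/2$, while $w_t(a)$ is eventually constant.

\underline{Proof for $\ce$:} Normalize the logits to sum to zero, so that $Z_t\ge1$. Eventually $\theta_t(a)$ decreases by $\alpha_tw_t(a)/Z_t$ at each step. If it tends to $-\infty$, then $\pi_t(a)\le w_t(a)\to0$.

Otherwise $w_t(a)$ has a positive limit, and $\sum_t\alpha_t/Z_t<\infty$. From $Z_{t+1}\le e^{\alpha_t}Z_t$ we get $1/Z_t-1/Z_{t+1}\le\alpha_t/Z_t$. The bounded sequence $1/Z_t$ thus has summable decreases, and converges. Its limit is $0$ because $\sum_t\alpha_t=\infty$. Again $\pi_t(a)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mce}]
\underline{Necessity:} If $\Sigma_t(s)$ is bounded for some $s\in\cS_+$, the logits of $s$ are bounded. An action with positive gap then keeps a probability bounded away from zero, and $\delta_t(s)\not\to0$ by~\eqref{eq:loss}. This argument also applies to $\ce$.

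\underline{Sufficiency:} In each state, $\pi_{t+1}$ is a mixture of $\pi_t$ and the point mass at $a_t$. By the policy improvement theorem, $v_t$ is nondecreasing, so $v_t,q_t,\delta_t$ have limits $v_\infty,q_\infty,\delta_\infty$. Recurrent actions maximize $q_\infty(s,\cdot)$. For $s\in\cS_+$, Lemma~\ref{lem:vanish} therefore gives
\[
v_\infty(s)=\max_aq_\infty(s,a)\ge v_\star(s)-\gamma\|\delta_\infty\|.
\]
For $s\notin\cS_+$, all gaps are zero and \eqref{eq:loss} gives $\delta_\infty(s)\le\gamma\|\delta_\infty\|$ directly. Hence $\delta_\infty=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ce}]
Necessity was shown above, so assume $\Sigma_t\to\infty$. Let $D$ be the largest gap of a recurrent action, over all states. By Lemma~\ref{lem:vanish}, limit points of $(\pi_t)$ only use actions of gap at most $D$. With \eqref{eq:lossbound} and~\eqref{eq:greedy}, this gives
\begin{equation}\label{eq:D}
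\limsup_t\|\delta_t\|\le\frac D{1-\gamma},\qquad D\le\gamma\limsup_t\|\delta_t\|.
\end{equation}

\underline{Proof of (i):} Here $\gamma/(1-\gamma)<1$, so \eqref{eq:D} forces $D=0$ and $\delta_t\to0$.

\underline{Proof of (ii):} Let the weights be at most $\kappa$, and suppose $D>0$. By~\eqref{eq:D}, $\limsup\|\delta_t\|=2D$. Choose a limit point $\bar\pi$ with $\|\delta_{\bar\pi}\|=2D$. Let $\mathcal B=\{s:\delta_{\bar\pi}(s)=2D\}$, and let $\cA_s$ be the support of $\bar\pi(\cdot|s)$.

For $s\in\mathcal B$ and $a\in\cA_s$, the terms $\Delta(s,a)+\frac12P_{s,a}\delta_{\bar\pi}$ in~\eqref{eq:loss} are at most $2D$ and average to $2D$. So every such action has gap $D$ and leads to $\mathcal B$ with probability one. Define
\[
\mu_t=\max_{s\in\mathcal B}\pi_t(\cA\setminus\cA_s\,|\,s).
\]
Then $\liminf\mu_t=0$. Also $\mu_t>0$, because $\cA_s$ contains no optimal action.

Let $c=e^{-\kappa}/(4K^2)$. Take $t$ large enough that $\|\delta_t\|<5D/2$, and suppose $\mu_t\le c$. Then $\delta_t\ge D/2$ on $\mathcal B$ by~\eqref{eq:loss}. For $s\in\mathcal B$ and $a\in\cA_s$, it follows that $\Delta(s,a)+\frac12P_{s,a}\delta_t\ge5D/4$, so $a$ is not selected, by~\eqref{eq:greedy}.

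Some action of $\cA_s$ has probability at least $1/(2K)$, and $1-e^{-y}\ge e^{-\kappa}y$ on $[0,\kappa]$. The update therefore multiplies $\sum_{a\in\cA_s}w(a)$ by at most $1-c\alpha_t(s)$. Every other action has probability at most $c$, so its $w(a)$ is multiplied by at least $e^{-c\alpha_t(s)}\ge1-c\alpha_t(s)$. Hence $\mu_{t+1}\ge\mu_t$.

In any step, $\mu_{t+1}\ge e^{-2\kappa}\mu_t$. So $\mu_{t+1}\ge\min\{\mu_t,e^{-2\kappa}c\}$ for all large $t$, which contradicts $\liminf\mu_t=0$. Thus $D=0$.

\underline{Proof of (iii):} Use backward induction from the terminal states, where $\delta_t=0$. If $\delta_t\to0$ at all successors of $s$, then $q_t(s,\cdot)\to q_\star(s,\cdot)$, so the recurrent actions of $s$ are optimal. Lemma~\ref{lem:vanish} and~\eqref{eq:loss} give $\delta_t(s)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Convergence implies that $\Sigma_t\to\infty$ and that no suboptimal action is recurrent. By~\eqref{eq:lossbound}, it suffices to bound the probabilities of suboptimal actions. Lemma~\ref{lem:vanish} then gives (i).

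For (ii), fix $s\in\cS_+$ with $k\le K_\star$ optimal actions, and normalize so that $\prod_aw_t(a)=1$. Let $Y_t=1+\sum_{j<t}\alpha_j/Z_j$. Lemma~\ref{lem:recip} on $[0,t)$ gives $u_t(a)=\cO(Y_t)$ for all actions. It gives $u_t(a)=\Omega(Y_t)$ for suboptimal ones, since their $G(a)$ is bounded. The normalization then implies
\[
Z_t=\cO(Y_t^{K-1}),\qquad Z_t\ge\Big(\prod_{a\text{ optimal}}w_t(a)\Big)^{1/k}=\Omega\big(Y_t^{(K-k)/k}\big).
\]
By the first bound, $Y_{t+1}^K-Y_t^K\ge Y_t^{K-1}\alpha_t/Z_t=\Omega(\alpha_t)$, so $Y_t^K=\Omega(\Sigma_t(s))$. By the second, a suboptimal action has probability $1/(u_t(a)Z_t)=\cO(Y_t^{-K/k})=\cO(\Sigma_t(s)^{-1/k})$.
\end{proof}

\subsection{Beacon setting proofs (Section~\ref{sec:beacon})}
\label{app:beacon}

From here on, the update is $\ce$ and the weights are $\kappa$-balanced. All constants, including those in $\cO$, $\Omega$ and $\Theta$, depend only on $\gamma$ and $\kappa$, and $m$ is sufficiently large in terms of them. Put $L=\log m$, and note that $m^6\le K\le2m^6$. By~\eqref{eq:lambda}, we can fix a constant $\xi\in(0,\frac12)$ with
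\begin{equation}\label{eq:xi}
\gamma\lambda(V_{\ell-1}+\xi)<1,\qquad\gamma\lambda(1-\xi)^\ell V_\ell>1+\xi H .
\end{equation}
Let $p(s)=\pi(a_\star|s)$. Its \emph{odds} are $p/(1-p)$, and $x(s)$ denotes their logarithm. Let $\nu(a|s)=\pi(a|s)/(1-p(s))$ be the conditional distribution on jumps. We classify a block by a condition that must hold in all of its states:
\[
\text{\emph{bright}: }p\ge1-\xi,\qquad\text{\emph{lit}: }p>\xi,\qquad\text{\emph{dim}: }p\le\xi,\qquad\text{\emph{dark}: }p\le1/m .
\]
A policy is \emph{regular} if:
\begin{itemize}
\item[(R1)] $\nu(a|s)\le m^{-3}$ for all states $s$ and jumps $a$;
\item[(R2)] all but at most $m$ blocks are dark.
\end{itemize}
We show that regular policies have a low return, and then that regularity is never lost. The values of a regular policy are approximated by
\[
y(i,\ell+1)=0,\qquad y(i,h)=p(i,h)\big(1+\gamma y(i,h+1)\big)\in[0,H].
\]

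\begin{lemma}[\textbf{Greedy actions of a regular policy}]\label{lem:rules}
A regular policy has $\cJ(\pi)=\cO(1/m)$ and satisfies the following.
\begin{itemize}
\item[(a)] If a greedy jump targets block $i$, then block $i$ is lit and the jump has $z=y(i,1)/H+\cO(1/m)$. In particular, only $a_\star$ is greedy in a block that sees no lit block.
\item[(b)] If block $i$ sees a bright block, and either $h=\ell$ or $p(i,h+1)\le\xi$, then $a_\star$ is not greedy in $(i,h)$.
\end{itemize}
\end{lemma}
\begin{proof}
All values lie in $[0,H]$. Let $b=\max_s\sum_a\nu(a|s)q_\pi(s,a)$, so that $v_\pi(s)\le Hp(s)+b$. By (R1), a jump drawn from $\nu(\cdot|s)$ lands in any given block with probability at most $(m+1)m^{-3}+1/n$. By (R2), the mean of $p$ at the landing state is then $\cO(1/m)$. Hence $b\le\cO(1/m)+\gamma b$, that is, $b=\cO(1/m)$. It follows that
\[
\bar v:=\cJ(\pi)\le H(1/m+m/n)+b=\cO(1/m).
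\]
We also have $v_\pi(s)=p(s)q_\pi(s,a_\star)+\cO(1/m)$. Backward induction on $h$ gives
\[
v_\pi(i,h)=y(i,h)+\cO(1/m),\qquad q_\pi((i,h),a_\star)=1+\gamma y(i,h+1)+\cO(1/m).
\]
Put $\zeta=(v_\pi(i,1)-\bar v)/H=y(i,1)/H+\cO(1/m)$. A jump with parameter $z$ that targets block $i$ has action value
\begin{equation}\label{eq:jump}
\gamma\bar v+\gamma\lambda H\zeta+\frac{\gamma H}{2m}\big(1+\zeta^2-(z-\zeta)^2\big)=\gamma\lambda\,y(i,1)+\cO(1/m),
\end{equation}
where the left side is exact. So the best $z$ is a grid point nearest to $\zeta$.

Next, $y(i,1)=\sum_{h=1}^\ell\gamma^{h-1}\prod_{k\le h}p(i,k)$. If block $i$ is not lit, the last term is at most $\xi$, so $y(i,1)\le V_{\ell-1}+\xi$. By \eqref{eq:xi} and~\eqref{eq:jump}, jumps targeting it are worth less than $1$, whereas $a_\star$ is always worth at least $1$. This proves (a).

In (b), the walk is worth at most $1+\xi H+\cO(1/m)$. A jump to the bright block is worth at least $\gamma\lambda(1-\xi)^\ell V_\ell-\cO(1/m)$, which is larger by~\eqref{eq:xi}.
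\end{proof}

\begin{lemma}[\textbf{Evolution of the walk}]\label{lem:walk}
Fix a state and an interval $[t,t')$ during which (R1) holds. Let $\omega$ be the total weight of the state in this interval. For $t\le k<t'$,
\begin{equation}\label{eq:x}
x_{k+1}-x_k=\alpha_k\big(\mathbf 1_{a_k=a_\star}-p_k+\cO(m^{-3})\big).
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] $|x_{t'}-x_t|\le2\omega$.
\item[(b)] If $\omega\le m$, then $e^{x_{t'}}=\cO(e^{x_t}+\omega)$.
\item[(c)] Suppose that $a_\star$ is never selected. Then $p_{t'}\le\max\{p_t,1/m\}$. For $\rho\in[\frac1m,\frac12]$, we have $p_{t'}\le\rho$ whenever $\omega\ge4\max\{x_t,0\}+4/\rho+\kappa$. If instead $a_\star$ is always selected, the same holds with $(1-p,-x)$ in place of $(p,x)$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $x=\theta(a_\star)-\log W$, where $W$ is the sum of $w(a)$ over jumps. An update multiplies $W$ by $\sum_a\nu_k(a)\exp(\alpha_k(\mathbf 1_{a=a_k}-\pi_k(a)))$. By (R1), this factor lies between $e^{-\alpha_km^{-3}}$ and $1+e^\kappa\alpha_km^{-3}$. This proves \eqref{eq:x} and (a).

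Since $e^x(1-p)=p\le1$, \eqref{eq:x} gives $e^{x_{k+1}}\le(e^{x_k}+e^\kappa\alpha_k)\exp(\cO(\alpha_km^{-3}))$. Iterating proves (b).

For (c), the two cases are symmetric in~\eqref{eq:x}, so suppose that $a_\star$ is never selected. If $p_k\ge1/(2m)$, then $x$ decreases by at least $\alpha_kp_k/2$. Otherwise $p_{k+1}\le1/m$. This proves the first claim.

It also shows that if $p_{t'}>\rho$, then $p_k>\rho$ throughout the interval. In that case, steps with $x_k>0$ lower $x$ by at least $\alpha_k/4$, so their total weight is at most $4\max\{x_t,0\}+\kappa$. Steps with $x_k\le0$ raise $e^{-x}$ by at least $\alpha_k(1-p_k)/2\ge\alpha_k/4$. As $e^{-x}<1/\rho$, their total weight is less than $4/\rho$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
By Lemma~\ref{lem:rules}, it suffices to show that every $\pi_t$ is regular, and to take $m$ large in terms of $\epsilon$. Call a policy \emph{admissible} if block $0$ is bright with odds at most $L$, all other blocks are dark, and
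\begin{equation}\label{eq:init}
\pi(a|s)\le L\,\pi(a'|s)\qquad\text{for every state $s$, jump $a$ and action $a'$.}
\end{equation}
Admissible policies are regular. Consider the policy that is uniform outside block $0$, and has $p=1-\xi/2$ with equally likely jumps in block $0$. A neighbourhood of this policy is admissible, which provides the open set in (i).

\medskip
\underline{Proof of (i):} Let $\pi_0$ be admissible. Suppose, for a contradiction, that there is a first time $T$ at which $\pi_T$ is not regular. We consider the process up to time $T$ only. Lemma~\ref{lem:rules} applies at all times before $T$, and Lemma~\ref{lem:walk} applies whenever $t'\le T$.

The \emph{duration} of an interval is the total weight it gives to state $(0,1)$. By balancedness, an interval $I$ of duration $\tau$ has $1+\alpha_I(s)=\Theta(1+\tau)$ for every $s$.

Set $t_0=0$, and let $t_{i+1}$ be the first time in $(t_i,T]$ at which block $i+1$ is lit. Block indices are taken modulo $n$. \emph{Stage} $i$ is the interval $[t_i,t_{i+1})$, and is then called \emph{complete}. If $t_{i+1}$ does not exist, stage $i$ is $[t_i,T)$ and is the last one. Blocks other than $i-1,i,i+1$ are \emph{idle} in stage $i$.

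We prove by induction on $i$ that the following hold at time $t_i$:
\begin{itemize}
\item[(H1)] block $i$ is lit and, if $i\ge1$, $p\ge1-L^{-1/2}$ throughout block $i-1$;
\item[(H2)] the odds in blocks $i-1$ and $i$ are at most $L^2$;
\item[(H3)] $m^{-7}\le p\le1/m$ throughout block $i+1$;
\item[(H4)] the idle blocks are dim.
\end{itemize}
For $i=0$ they follow from admissibility; in particular \eqref{eq:init} gives $p\ge1/(KL)$. Assume them up to index $i$. They contain no hidden constants, so the constants below do not depend on $i$.

\medskip
\emph{Step 1: during stage $i$, the walk is always selected in block $i$ and never in an idle block.}
Suppose this holds on $[t_i,t)$, where $t$ belongs to the stage. By Lemma~\ref{lem:walk}(c), at time $t$ the idle blocks are still dim and block $i$ is still lit. The same lemma gives a constant $c_1$ such that block $i$ is bright once the elapsed duration is at least $c_1$. If $i=0$, it is bright from the start. If $i\ge1$ and the elapsed duration is below $c_1$, then block $i-1$ is bright, by (H1) and Lemma~\ref{lem:walk}(a).

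An idle block sees both $i-1$ and $i$, so Lemma~\ref{lem:rules}(b) applies in all its states. Block $i$ sees only idle blocks and block $i+1$. None of them is lit, so Lemma~\ref{lem:rules}(a) applies to it. The claim thus holds at time $t$.

\medskip
\emph{Step 2: stage $i$ has duration $\cO(L)$, and $\Omega(L)$ if it is complete.}
Block $i-1$ sees block $i$. After duration $c_1$, Lemma~\ref{lem:rules}(b) therefore excludes the walk in $(i-1,\ell)$. At that point $x\le\cO(\log L)$ in this state, by (H2) and Lemma~\ref{lem:walk}(a). By Lemma~\ref{lem:walk}(c), after a further duration $\cO(\log L)$ we have $p(i-1,\ell)\le\xi$ until the end of the stage. The same argument then applies to $(i-1,\ell-1)$, and so on. Since $\ell$ is a constant, block $i-1$ is dim from duration $\cO(\log L)$ onwards.

From then on, block $i+1$ sees no lit block, so it selects the walk. At that point it has $x\ge-7L-\cO(\log L)$, by (H3) and Lemma~\ref{lem:walk}(a). By Lemma~\ref{lem:walk}(c) with $\rho=\frac12$, it is lit within a further duration $\cO(L)$. This gives the upper bound. In a complete stage, block $i+1$ goes from dark to lit, which takes duration $\Omega(L)$ by Lemma~\ref{lem:walk}(a).

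\medskip
\emph{Step 3: no jump is selected for long.}
By Lemma~\ref{lem:rules}(a), a jump selected in stage $i$ targets block $i-1$ or block $i$. By Step 2, the former can only happen during an initial duration $\cO(\log L)$.

Consider jumps targeting block $i$. By (H2), Step 2 and Lemma~\ref{lem:walk}(b), the odds in this block remain $\cO(L^2)$ up to the end of the stage. So $p>\xi$ and $1-p=\Omega(L^{-2})$ there. By Step 1 and~\eqref{eq:x}, each update raises $x(i,h)$ by $\Omega(L^{-2}\alpha_t(i,h))$, and hence $p(i,h)$ by $\Omega(L^{-4}\alpha_t(i,h))$. It thus raises $y(i,1)$ by $\Omega(L^{-4}\alpha_t(i,1))$.

If the same jump to block $i$ is selected at times $t<t'$ of the stage, Lemma~\ref{lem:rules}(a) gives $y_{t'}(i,1)-y_t(i,1)=\cO(1/m)$. Then $\alpha_{[t,t')}(i,1)=\cO(L^4/m)$, and every state has weight $\cO(1)$ on $[t,t']$.

In a fixed state, a jump has a fixed target. It can therefore be selected in at most two of any $n$ consecutive stages, with total weight $\cO(\log L)$. For the stages up to $i$, we obtain:
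\begin{equation}\label{eq:budget}
\text{in each state, over at most $n$ consecutive stages, every jump $a$ has }G(a)\le L/10,
\end{equation}
where $G(a)$ is the weight with which $a$ is selected, as in Lemma~\ref{lem:recip}.

\medskip
\emph{Step 4: blocks outside $\{i-m+2,\dots,i+1\}$ are dark at the end of stage $i$.}
Such a block has been idle since stage $\max\{0,i-m+3\}$, and so has not selected the walk since then. If $i<m-3$, it was dark at time $0$ and stays dark by Lemma~\ref{lem:walk}(c). Otherwise it was dim at $t_{i-m+3}$, and $m-3$ complete stages of total duration $\Omega(mL)$ have followed. Lemma~\ref{lem:walk}(c) with $\rho=1/m$ gives the claim.

\medskip
\emph{Step 5: if stage $i$ is complete, (H1)--(H4) hold at $t_{i+1}$.}
Block $i+1$ is lit by definition. Block $i$ started lit and selected the walk for duration $\Omega(L)$, so Lemma~\ref{lem:walk}(c) with $\rho=L^{-1/2}$ gives (H1).

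Block $i+1$ was dark at $t_i$. Block $i$ was dark at $t_{i-1}$ or, if $i=0$, had odds at most $L$ at time $0$. By Step 2 and Lemma~\ref{lem:walk}(b), both now have odds $\cO(L)$, which gives (H2).

An idle block of stage $i+1$ is either idle in stage $i$ or equal to $i-1$. Steps 1 and 2 give (H4), since $\log L=o(L)$.

For (H3), block $i+2$ is dark by Step 4. Let $i'=\max\{0,i+3-n\}$. At time $t_{i'}$, each state of block $i+2$ had $u(a_\star)\le Lu(a)$ for all jumps $a$. This follows from \eqref{eq:init} if $i'=0$, and otherwise from (H1), because $i'-1\equiv i+2\pmod n$. The interval $[t_{i'},t_{i+1})$ consists of fewer than $n$ stages. Lemma~\ref{lem:recip} and~\eqref{eq:budget} give
\[
u_{t_{i+1}}(a_\star)\le e^\kappa L\big(u_{t_{i'}}(a)+C\big)\le e^\kappa Lm^{1/10}\,u_{t_{i+1}}(a).
\]
Hence $p\ge(e^\kappa Lm^{1/10}K)^{-1}\ge m^{-7}$. This completes the induction, so Steps 1--4 hold for all stages.

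\medskip
\emph{Step 6: $\pi_T$ is regular.}
Step 4, applied to the last stage, gives (R2). For (R1), fix a state. We show by induction on $i$ that the conclusion of technical Lemma~\ref{lem:spread} holds at the end $t'$ of stage $i$. Its hypothesis on $G$ is~\eqref{eq:budget}.

If $i<n$, apply case (a) of that lemma to $[0,t')$, using~\eqref{eq:init}. If $i\ge n$, apply case (b) to $[t_{i-n+1},t')$. This interval starts at the end of stage $i-n$, where $R\le K$ by induction. It contains at least $n-4$ complete stages in which the block of our state is idle, hence dim. So $\sum_k\alpha_k(1-p_k)=\Omega(nL)\ge m^5$, as required.

Thus (R1) holds at $T$. This contradiction proves (i).

\medskip
\underline{Proof of (ii):} Let $d$ be proportional to $10$ on block $0$ and to $1$ elsewhere. The weights are $\kappa$-balanced. Let $t^\circ\le\infty$ be the first time at which block $0$ is bright. We show by induction on $t\le t^\circ$ that all other blocks are dark and that \eqref{eq:init} holds, so that $\pi_t$ is regular. This is clear for $t=0$.

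Assume it before time $t$. By Lemma~\ref{lem:rules}(a), block $0$ has always selected the walk, and its states have identical policies. It was not bright at $t-1$, so by Lemma~\ref{lem:walk}(c) each of its states has received weight at most $4\log K+\cO(1)$. Every other state has received a tenth of this. By Lemma~\ref{lem:walk}(a), such a state has $x_t\le-\frac15\log K+\cO(1)$, so $p_t=\cO(m^{-6/5})\le1/m$.

Until block $0$ is lit, all states select the walk. In each state, the jumps then have equal logits, no larger than that of the walk. Once block $0$ is lit, it becomes bright within duration $\cO(1)$, during which each logit moves by $\cO(1)$. This gives \eqref{eq:init} at time $t$.

If $t^\circ<\infty$, the odds in block $0$ at $t^\circ$ are $\cO(1)$ by Lemma~\ref{lem:walk}(a). So $\pi_{t^\circ}$ is admissible, and the proof of (i) applies from $t^\circ$ onwards.
\end{proof}

\subsection{Technical lemma}

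We keep the conventions of Appendix~\ref{app:beacon}. Fix a state, put $N=m^4$, and let $R_t$ be the ratio of the largest jump probability to the $N$-th largest.

\begin{lemma}[\textbf{The jumps stay spread out}]\label{lem:spread}
Suppose that every jump $a$ has $G(a)\le L/10$ on an interval $[t,t')$, and that one of the following holds:
\begin{itemize}
\item[(a)] at time $t$, all jump probabilities are within a factor $L$ of each other;
\item[(b)] $R_t\le K$ and $\sum_{t\le k<t'}\alpha_k(1-p_k)\ge m^5$.
\end{itemize}
Then $R_{t'}\le K$ and $\max_a\nu_{t'}(a)\le m^{-3}$.
\end{lemma}
\begin{proof}
Let $C_k=\sum_{t\le j<k}\alpha_j/Z_j$, $C=C_{t'}$ and $\Lambda=e^\kappa m^{1/10}$. By Lemma~\ref{lem:recip}, for every jump $a$ and $t\le k\le t'$,
\begin{equation}\label{eq:sandwich}
\frac{e^{-\kappa}}{u_t(a)+C_k}\le w_k(a)\le\frac{m^{1/10}}{u_t(a)+C_k}.
\end{equation}

\underline{Proof under (a):} By~\eqref{eq:sandwich}, the jump probabilities at $t'$ are within a factor $L\Lambda$ of each other. So $R_{t'}\le L\Lambda\le K$ and $\max\nu_{t'}\le L\Lambda/(K-1)\le m^{-3}$.

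\underline{Proof under (b):} Suppose first that $\max\nu_{t'}\le1/(2N)$. The $N-1$ likeliest jumps then carry less than half of $\nu_{t'}$, so the $N$-th carries at least $1/(2K)$. Both conclusions follow.

Suppose now that $\max\nu_{t'}>1/(2N)$. Let $a^\circ$ be a likeliest jump at time $t$, and define
\[
f(c)=\Big(\sum_{\text{jumps }a}\frac{u_t(a^\circ)+c}{u_t(a)+c}\Big)^{-1}.
\]
This function is nonincreasing, because $u_t(a^\circ)\le u_t(a)$. By~\eqref{eq:sandwich}, $\max\nu_{t'}\le\Lambda f(C)$ and $\nu_k(a^\circ)\ge f(C_k)/\Lambda$. Hence $\nu_k(a^\circ)\ge1/(2N\Lambda^2)$ throughout the interval. By~\eqref{eq:ce}, the logit of $a^\circ$ has therefore decreased by
\[
\sum_{t\le k<t'}\alpha_k(1-p_k)\nu_k(a^\circ)-G(a^\circ)\ge\frac{m^5}{2N\Lambda^2}-\frac L{10}=\Omega(m^{4/5}).
\]
For large $m$, this gives $u_{t'}(a^\circ)\ge(1+e^\kappa K)u_t(a^\circ)$. The upper bound of Lemma~\ref{lem:recip} then forces $C\ge Ku_t(a^\circ)$.

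Since $R_t\le K$, at least $N$ jumps have $u_t(a)\le C$. By~\eqref{eq:sandwich}, these have $w_{t'}(a)\ge e^{-\kappa}/(2C)$, while every jump has $w_{t'}(a)\le m^{1/10}/C$. Thus $R_{t'}\le2\Lambda\le K$ and $\max\nu_{t'}\le2\Lambda/N\le m^{-3}$.
\end{proof}

\end{document}
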